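# The Impact of Batch Learning on Thompson Sampling, Prior by Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare Thompson sampling, run unchanged on batched feedback, with its own online version. The comparison is between actual Bayesian regrets and holds for every horizon, batch size and number of arms $K$. It covers all independent log-concave priors with standard reward models. We prove that batching multiplies the regret by at most $O(\log K)$, apart from an additive cost of $O(\log K)$ batches. For Gaussian arms the factor is $O(\log\log K)$. Up to the same factors, the batch policy does no worse than repeating a shorter online run. In the other direction, batching can reduce the regret by a factor of at most $O(K)$, or $O(\log K)$ for Gaussian arms. A polynomial factor is necessary here: we construct a problem with uniform priors and uniform noise in which batching divides the regret by $\Omega(K^{1/10})$.

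## 1 Introduction

**Background and motivation.** Bandit policies are usually designed for immediate feedback and then deployed with updates every $b$ rounds. Provodin et al. (2021) asked how the resulting batch policy $\pi^b$ compares with the online policy $\pi$. For a horizon $n=bM$ they proposed the relation

$$R_n(\pi)<R_n(\pi^b)\le b\,R_M(\pi).\tag{1}$$

Their argument treats two arms and assumes that the policy improves with time and with information. They left three questions open: whether (1) extends to more arms, which policies qualify, and why randomised policies tolerate batching better than deterministic ones. Their follow-up (Provodin et al., 2022) handles more arms under further assumptions on the policy.

The main test case is Thompson sampling (TS), whose robustness to delay was observed by Chapelle and Li (2011). Existing theory gives three kinds of results.

- Some works design new batch policies (Perchet et al., 2016; Gao et al., 2019) or place a given policy inside a queueing scheme (Joulani et al., 2013). This changes the policy.
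- Others show that batched or delayed TS satisfies upper bounds similar to those known online (Kandasamy et al., 2018; Karbasi et al., 2021; Wu and Wager, 2022). With an informative prior, both regrets can lie far below these bounds.
- Others compare the two versions in an asymptotic regime (Kalkanli and Özgür, 2021; Fan and Glynn, 2021).

One could try to compare both versions with the Bayes-optimal policy, as Guha and Munagala (2014) do for the number of suboptimal plays of online TS. For regret this loses a polynomial factor, because TS can be far from optimal when there are many arms (Russo and Van Roy, 2022). It is also not enough to know that more data improve the next decision of TS (Sellke and Slivkins, 2021). Extra data on one arm can stop the exploration of another, so neither run keeps all the information of the other.

**Main contribution.** We prove both sides of (1) for the Bayesian regret of TS, with any number of arms, up to factors that do not depend on the prior, the horizon or the batch size. We also prove an upper bound that is additive in $b$. To our knowledge these are the first uniform comparisons between the regrets of batched and online TS. The two sides of (1) turn out to behave differently. The right side holds up to a logarithm of $K$, while the left side can fail by a power of $K$.

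## 2 Problem formulation

There are $K\ge2$ arms, whose means $\mu_1,\dots,\mu_K$ are drawn independently from known priors. Given $\mu_a$, the rewards of arm $a$ are i.i.d. with mean $\mu_a$ and density $g_a(\cdot\mid\mu_a)$ with respect to some measure on $\mathbb R$. We draw them in advance as a *table*, so that the $k$-th play of an arm returns its $k$-th entry. Let $a^*$ be the best arm, $\mu^*$ its mean, and $\Delta_a=\mu^*-\mu_a$. The letter $C$ denotes a universal constant that may change from line to line.

### 2.1 Batch policies, states, and regret

A *state* $z$ consists of a finite prefix of each table. An *exploration* reads the tables entry by entry. It decides which arm to read next, or whether to stop, using the entries already read and independent randomness. Given everything an exploration has seen, the arms are independent, and each has the posterior determined by its own prefix. We write $\mathbb P_z$ and $\mathbb E_z$ for this law.

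The state $z\vee z'$ takes the longer of the two prefixes for each arm. Running one exploration after another, and reusing the entries already read, is again an exploration.

At a state $z$, let $f_a$, $F_a$ and $m_a$ be the posterior density, distribution function and mean of $\mu_a$. For a set $S$ of arms, put

$$\bar F_a=1-F_a,\qquad F_S=\prod_{a\in S}F_a,\qquad F=\prod_aF_a,\qquad F_{-a}=\prod_{c\ne a}F_c.$$

Put also $p_a=\mathbb P_z(a^*=a)$ and $p(S)=\sum_{a\in S}p_a$. We write $F_a(v;z)$, $p_a(z)$ and so on when the state matters.

The online policy $\pi$ draws its arm $A_t$ from $p(z)$ at the current state. The batch policy $\pi^b$ makes $b$ independent draws from $p(z)$ at the state in which the batch begins. The regret of either is $R_n=\mathbb E\sum_{t\le n}\Delta_{A_t}$, where the expectation includes the prior. One Thompson draw at $z$ has regret

$$\rho(z)=\sum_ap_a\,\mathbb E_z\Delta_a=\mathbb E_z[\mu^*-m_{a^*}]=\sum_a\mathbb E_z[\mu_a-m_a;\ a^*=a].\tag{2}$$

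This identity is standard (Russo and Van Roy, 2016). The terms of the last sum equal $\operatorname{Cov}_z(\mu_a,F_{-a}(\mu_a))$, so they are nonnegative by Chebyshev's association inequality.

### 2.2 Additional assumptions

**Assumption 2.1.** Each prior has a log-concave density, and $\mu\mapsto g_a(x\mid\mu)$ is log-concave for all $a$ and $x$.

**Assumption 2.2.** Likelihood ratios are monotone: $g_a(x'\mid\mu')g_a(x\mid\mu)\ge g_a(x\mid\mu')g_a(x'\mid\mu)$ for $x<x'$ and $\mu<\mu'$.

Examples are Bernoulli rewards with Beta priors whose parameters are at least 1, Poisson rewards with Gamma priors of shape at least 1, and Gaussian rewards with Gaussian priors. Priors and noise levels may differ between arms.

By Assumption 2.2, rewards increase stochastically with the mean, and posteriors increase stochastically with the observed rewards (Milgrom, 1981). By Assumption 2.1, all posteriors are log-concave. Hence $F_a$ and $\bar F_a$ are log-concave (Bagnoli and Bergstrom, 2005), and $F_a(m_a)\ge1/e$ (Lovász and Vempala, 2007).

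Where $F_a(v)>0$, define

$$\omega_a(v)=\mathbb E_z[v-\mu_a\mid\mu_a\le v]=\int_0^\infty\frac{F_a(v-x)}{F_a(v)}\,dx.$$

Log-concavity of $F_a$ shows that $\omega_a$ is nondecreasing and that $\omega_af_a/F_a\le1$. The function $v-\omega_a(v)=\mathbb E_z[\mu_a\mid\mu_a\le v]$ is nondecreasing and at most $m_a$. Therefore, whenever $F_a(u)>0$,

$$(v-m_a)^+\le\omega_a(v)\le\omega_a(u)+(v-u)^+.\tag{3}$$

We call $\kappa\ge2$ a *shape constant* if, at every state and for almost every $v$ with $F(v)>0$,

$$\sum_a\omega_a(v)\frac{f_a(v)}{F_a(v)}\le\kappa\,\bigl(1-\log F(v)\bigr).\tag{4}$$

The first part of the next lemma is essentially due to Sellke and Slivkins (2021).

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2:*

1. *$\rho$ is a nonnegative supermartingale along every exploration.*
2. *$\kappa=K$ is a shape constant. If all posteriors are Gaussian, so is $\kappa=2(1+2\sqrt{\log K})^2$.*

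*Proof.* 1. Both $p_a$ and $\mathbb E_z\Delta_a$ are martingales. When one entry is read, their new values are monotone in that entry, in opposite directions. By Chebyshev's inequality their product is a supermartingale. Now sum over $a$.

2. Each term on the left of (4) is at most 1, which gives $\kappa=K$. For a Gaussian posterior, let $y$ be the standardised value of $v$, and let $\phi,\Phi$ be the standard normal density and distribution function. The term equals $(y+\phi/\Phi)\,\phi/\Phi$.

For $y\le0$ it is at most $1\le2\bar F_a(v)$. For $y>0$ it is at most $2(y+1)\phi(y)$. This last quantity is at most $2(y+1)^2\bar F_a(v)$, and it is at most $2/K$ once $y\ge2\sqrt{\log K}$. Sum over the arms and use $\sum_a\bar F_a\le-\log F$. ∎

## 3 Lower and upper bounds

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $\kappa$ be a shape constant and let $B=(\mathbb E\max_a\mu_a^2)^{1/2}$. For all $b,M\ge1$ and $n=bM$,*

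$$\frac{R_n(\pi)}{C\kappa}\ \le\ R_n(\pi^b)\ \le\ C\log\kappa\cdot b\,R_M(\pi),\tag{5}$$

*and*

$$R_n(\pi^b)\ \le\ C\log\kappa\cdot R_n(\pi)+CB\,b\log K.\tag{6}$$

Lemma 2.3 gives the following factors. For Bernoulli rewards, $B\le1$.

| Arms | Factor in the upper bounds | Largest possible gain from batching |
|---|---|---|
| Any satisfying the assumptions | $O(\log K)$ | $O(K)$ |
| Gaussian | $O(\log\log(3K))$ | $O(\log K)$ |

The proof also shows that free observations, however they are selected from past data, multiply the regret of TS by at most $C\log\kappa$. This covers warm starts and data shared between agents.

The factor $O(K)$ in the table cannot be replaced by a polylogarithmic one.

**Theorem 3.2.** *There is a universal $c>0$ with the following property. For infinitely many $K$, there are $b$, $n$ and a $K$-armed problem with uniform priors and additive uniform noise such that*

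$$R_n(\pi)\ge cK^{4/5}\qquad\text{and}\qquad R_n(\pi^b)\le33K^{7/10}.$$

*This problem satisfies Assumptions 2.1 and 2.2.*

## 4 Regret analysis

### 4.1 Sketch of the proof

We run two policies on the same tables, and bound the regret of a *follower* by that of a *reference*. Freeze the follower at some state. From its point of view, the reference opens arms one at a time, by reading beyond the follower's prefixes.

**Catching up.** When the follower plays an opened arm, it reads an entry that the reference has paid for. Each entry can be charged in this way only once. If the opened arms have substantial Thompson probability, these charges cover the follower's regret. Otherwise the reference has learned little that matters, with one exception.

**Waiting.** The exception occurs when the opened arms are much worse than the follower expects, and the best mean falls below their anticipated maximum. A direct estimate of this event costs a factor $\kappa$. If the reference is itself online TS, we can instead compare how long the two policies wait to read the same entry. This reduces the factor to $\log\kappa$.

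Stopping when a product of distribution functions reaches $1/2$ is borrowed from prophet inequalities (Samuel-Cahn, 1984). Measuring waiting times by reciprocal probabilities follows Agrawal and Goyal (2013).

### 4.2 Estimates at a single state

Fix a state $z$. Choose $\lambda$ with $F(\lambda)=3/4$, and define

$$\delta_a=\mathbb E_z(\lambda-\mu_a)^+,\qquad Q(S)=\sum_{a\in S}p_a\delta_a,$$

$$\Xi(z)=\sum_c\int\omega_c(v)f_c(v)\Bigl[F_{-c}(v)\sum_{\ell\ne c}\bar F_\ell(v)+\mathbb P_z(a^*\ne c,\ \mu^*\le v)\Bigr]dv.$$

**Lemma 4.1.**

1. *For every arm $a$, $\ \mathbb E_z[\omega_a(\mu_a);\,a^*=a]\le6p_a\delta_a$.*
2. *If $a\in S$ and $p(S)\le1/8$, then $\mathbb E_z(\max_{c\notin S}\mu_c-\mu_a)^+\ge\delta_a/8$.*
3. *For every set $S$ and every $x\ge\log2$,*
$$\mathbb E_z\bigl[\omega_{a^*}(\mu^*);\ F_S(\mu^*)\le e^{-x}\bigr]\le C\kappa(1+x)e^{-x}Q(S).$$
4. *$\Xi(z)\le C\rho(z)\log\kappa$.*

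*Proof.* 1. Since $F_a(\lambda)\ge3/4$, we have $\omega_a(\lambda)\le\frac43\delta_a$. By (3), the left side is at most $\frac43p_a\delta_a+\mathbb E_z(\mu_a-\lambda)^+$.

Let $u$ be the median of $\mu_a$. Then $\bar F_a(\lambda)\le\bar F_a(u)/2$, so log-concavity gives $\bar F_a(\lambda+x)\le\bar F_a(\lambda)2^{-x/(\lambda-u)}$ for $x\ge0$. Thus

$$\mathbb E_z(\mu_a-\lambda)^+\le\bar F_a(\lambda)(\lambda-u)/\log2.$$

Finally, $\lambda-u\le2\delta_a$ and $p_a\ge\frac34\bar F_a(\lambda)$.

2. The maximum outside $S$ is independent of $\mu_a$. It exceeds $\lambda$ with probability at least $1/4-p(S)\ge1/8$.

3. We may assume that $S$ is nonempty. Choose $v_0<\lambda$ with $F_S(v_0)=1/2$. If $F(v_0)=0$, the event is null. Otherwise,

$$p(S)\ge(1-F_S(v_0))F_{S^c}(v_0)=F(v_0),$$

and $\delta_a\ge(\lambda-v_0)/2$ for $a\in S$. Hence

$$F(v_0)(\lambda-v_0)\le2Q(S).\tag{7}$$

The function $\Lambda=-\log F$ is convex, and $\Lambda_0:=\Lambda(v_0)\ge\log2\ge2\Lambda(\lambda)$. Therefore $|\Lambda'|\ge\Lambda_0/(2(\lambda-v_0))$ to the left of $v_0$. Moreover, $F_S(v)\le e^{-x}$ implies $\Lambda(v)\ge\Lambda_0+x-\log2$.

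The density of $(a^*,\mu^*)$ at $(c,v)$ is $F(v)f_c(v)/F_c(v)$. By (4) and the substitution $y=\Lambda(v)$, the expectation is at most

$$\frac{2\kappa(\lambda-v_0)}{\Lambda_0}\int_{\Lambda_0+x-\log2}^\infty(1+y)e^{-y}dy\le C\kappa(1+x)e^{-x}F(v_0)(\lambda-v_0).$$

Now apply (7).

4. Let $S=\{c:p_c\le1/8\}$. At most seven arms lie outside $S$. For $c\in S$, the bracket in $\Xi$ is therefore at most $F_{-c}(v)(8-\log F_S(v))$. By parts 1 and 3, the arms of $S$ contribute at most

$$6(8+\log\kappa)Q(S)+C\kappa Q(S)\int_{\log\kappa}^\infty(1+x)e^{-x}dx\le CQ(S)\log\kappa.$$

Part 2, applied to singletons, gives $Q(S)\le8\rho$.

Now let $c\notin S$. We have $F_{-c}\sum_{\ell\ne c}\bar F_\ell\le1-F_{-c}$. Since $\omega_c$ is nondecreasing, Chebyshev's inequality bounds the contribution of $c$ by $2(1-p_c)\mathbb E_z\omega_c(\mu_c)$. Put $d=\mathbb E_z(m_c-\mu_c)^+$. Taking $u=m_c$ in (3) gives $\mathbb E_z\omega_c(\mu_c)\le(e+1)d$.

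For every $x$,

$$dF_c(x)\le\mathbb E_z(x-\mu_c)^++\mathbb E_z[m_c-\mu_c;\ \mu_c\le x].$$

Indeed, both terms on the right are nonnegative. The first suffices when $x\ge m_c$, and the second when $x<m_c$. Average this inequality over $x=\max_{\ell\ne c}\mu_\ell$. By (2) and $p_c>1/8$,

$$d(1-p_c)\le\mathbb E_z\Delta_c+\mathbb E_z[\mu_c-m_c;\ a^*=c]\le9\rho.$$

So each arm outside $S$ contributes at most $72\rho$. ∎

### 4.3 Proof of Theorem 3.1

A *reference* is a policy that reads one entry in each round $s=1,\dots,n$. Let $U_s$ be its state before round $s$, let $I_s$ be its arm, and put $R=\mathbb E\sum_s\Delta_{I_s}$.

A *follower* explores the same tables with independent randomness. Before round $t$ it has history $\mathcal H_t$ and state $V_t$. It draws $A_t$ from an $\mathcal H_t$-measurable distribution $q_t$ and reads the next entry of that arm. It may read finitely many further entries between rounds. Define

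$$L_t=\{a:q_t(a)<p_a(V_t)/2\},\qquad\xi_t=\sum_{a\in L_t}p_a(V_t),$$

$$G_t=\mathbb E_{V_t}\max_a|\mu_a|,\qquad\varepsilon=\mathbb E\sum_{t\le n}G_t\xi_t.$$

Thus $\varepsilon=0$ if the follower draws from its current posterior.

**Proposition 4.2.** *For every reference and every follower,*

$$\sum_{t\le n}\mathbb E\rho(V_t)\le C\kappa\Bigl(R+\sum_{s\le n}\mathbb E\rho(U_s)+\varepsilon\Bigr).\tag{8}$$

*If the reference is online TS, then*

$$\sum_{t\le n}\mathbb E\rho(V_t)\le C\bigl(R_n(\pi)\log\kappa+\varepsilon\bigr).\tag{9}$$

Steps 1–4 prove the proposition, and Step 5 deduces the theorem.

Call a pair $(s,t)$ *aligned* if $U_s$ and $V_t$ contain equally many entries of arm $I_s$. Call it *matched* if, in addition, $A_t=I_s$. Each $s$ is matched to at most one $t$. Suppose that $w_{s,t}\ge0$ is determined by the means, the tables, the reference's randomness and $\mathcal H_t$. Since $A_t$ is drawn with fresh randomness,

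$$\mathbb E[q_t(I_s)\,w_{s,t};\ \text{aligned}]=\mathbb E[w_{s,t};\ \text{matched}].\tag{10}$$

**Step 1 (One round of the follower).** Fix $t$ and condition on $\mathcal H_t$ throughout this step. The quantities $p,m,f,F,\delta,Q$ refer to $V_t$.

Let $s_1<\dots<s_r$ be the rounds aligned with $t$, and put $s_{r+1}=n+1$. The arms $c_i=I_{s_i}$ are distinct. Define

$$S_i=\{c_1,\dots,c_{i-1}\},\qquad Z_i=V_t\vee U_{s_i}.$$

Let $\mathcal G_i$ contain $\mathcal H_t$ and the reference's history up to and including the choice of $c_i$, but not the resulting reward. For $i=r+1$, it contains the reference's whole history. The set $S_i$ consists exactly of the arms on which $U_{s_i}$ is longer than $V_t$. Given $\mathcal G_i$, all other arms therefore still have their posteriors at $V_t$.

Let $j$ be the first $i\le r$ with $p(S_{i+1})>1/8$, or $r+1$ if there is none. Put $T=S_j$. We split $\rho(V_t)=\mathbb E[\mu^*-m_{a^*}]$ according to whether $a^*\in T$.

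Apply (2) at $Z_j$ and drop the nonnegative terms belonging to $T$. This gives the first inequality in

$$\mathbb E[\mu^*-m_{a^*};\ a^*\notin T]\le\mathbb E\rho(Z_j)\le\mathbb E\rho(V_t\vee U_{n+1})+8\,\mathbb E\sum_{i\le r}p_{c_i}\rho(Z_i).\tag{11}$$

For the second, note that $1\le8\sum_{i\le j}p_{c_i}$ when $j\le r$. By Lemma 2.3, $\mathbb E[\rho(Z_j)\mid\mathcal G_i]\le\rho(Z_i)$ on $\{i\le j\}$.

Next, given $\mathcal G_i$ and for $c\notin S_i$, the density of $(a^*,\mu^*)$ at $(c,v)$ is at most $f_c(v)\prod_{a\notin S_i\cup\{c\}}F_a(v)$. So it is at most

$$2f_c(v)F_{-c}(v)\qquad\text{wherever }F_{S_i}(v)\ge1/2.\tag{12}$$

Consider the outcomes in which $a^*=c_i$ and $F_{S_i}(\mu^*)\ge1/2$ for some $i<j$. By (3), (12) and Lemma 4.1(1), they contribute at most $12\,\mathbb EQ(T)$. Lemma 4.1(2), applied to $S_{i+1}$, gives $\mathbb E[\Delta_{c_i}\mid\mathcal G_i]\ge\delta_{c_i}/8$ for $i<j$. Hence

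$$\mathbb EQ(T)\le8\,\mathbb E\sum_{i\le r}p_{c_i}\Delta_{c_i}.\tag{13}$$

Every remaining outcome with $a^*\in T$ belongs to one of the disjoint events

$$\mathcal E_i=\bigl\{i<j,\ \ a^*\notin S_{i+1},\ \ F_{S_{i+1}}(\mu^*)<1/2\le F_{S_i}(\mu^*)\bigr\}.$$

Put $D_t=\sum_i\mathbb E[(\mu^*-m_{a^*})^+;\mathcal E_i]$. We have shown that

$$\rho(V_t)\le\mathbb E\rho(V_t\vee U_{n+1})+96\,\Gamma_t+D_t,\qquad\Gamma_t:=\mathbb E\sum_{i\le r}p_{c_i}\bigl(\rho(Z_i)+\Delta_{c_i}\bigr).\tag{14}$$

**Step 2 (Charging to the reference).** We now take unconditional expectations and sum over $t$. Lemma 2.3 gives $\mathbb E\rho(V_t\vee U_{n+1})\le\mathbb E\rho(U_t)$.

In $\Gamma_t$, use $p_a\le2q_t(a)+p_a\mathbb 1\{a\in L_t\}$. Each arm appears at most once among the $c_i$. Also, $\rho(V_t)$ and $\mathbb E_{V_t}\Delta_a$ are at most $2G_t$. By optional stopping, the terms involving $L_t$ contribute at most $4G_t\xi_t$.

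By (10), the terms involving $q_t$ sum to

$$2\sum_s\mathbb E\sum_t\bigl(\rho(U_s\vee V_t)+\Delta_{I_s}\bigr)\mathbb 1\{(s,t)\text{ matched}\}.$$

For fixed $s$, run the reference until it chooses $I_s$. Then run the follower until it makes the matching draw or reaches its horizon. This exploration extends $U_s$, so the expected value of $\rho$ at its end is at most $\mathbb E\rho(U_s)$. Consequently,

$$\sum_t\mathbb E\Gamma_t\le2\sum_s\mathbb E\rho(U_s)+2R+4\varepsilon.\tag{15}$$

**Step 3 (An arbitrary reference).** Condition again on $\mathcal H_t$. For $i<j$, the set $\{v:F_{S_{i+1}}(v)<1/2\le F_{S_i}(v)\}$ is $\mathcal G_i$-measurable, as is the event $\{i<j\}$. These sets partition $\{v:F_T(v)<1/2\}$. By (3), (12), Lemma 4.1(3) and (13),

$$D_t\le2\,\mathbb E\int_{F_T(v)<1/2}\sum_c\omega_c(v)f_c(v)F_{-c}(v)\,dv\le C\kappa\,\mathbb EQ(T)\le C\kappa\,\Gamma_t.$$

Together with (14) and (15), this proves (8).

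**Step 4 (Online TS as the reference).** Now $R=\sum_s\mathbb E\rho(U_s)=R_n(\pi)$. By (14), (15) and Lemma 4.1(4), it suffices to prove

$$\sum_t\mathbb ED_t\le4\varepsilon+8e^2\sum_s\mathbb E\,\Xi(U_s).\tag{16}$$

*Reduction to waiting times.* For a pair $(s,t)$, let $S$ be the set of arms on which $U_s$ is longer than $V_t$. Let $\mathcal B_{s,t}$ be the event that the pair is aligned and

$$a^*\notin S\cup\{I_s\},\qquad F_S(\mu^*;V_t)\ge1/2,\qquad\mu^*>m_{a^*}(V_t).$$

On $\mathcal E_i$ we have $\sum_{k\le i}\bar F_{c_k}(\mu^*;V_t)>1/2$. If also $\mu^*>m_{a^*}(V_t)$, then $\mathcal B_{s_k,t}$ holds for every $k\le i$. Therefore

$$\sum_t\mathbb ED_t\le2\sum_{s,t}\mathbb E\bigl[(\mu^*-m_{a^*}(V_t))\,\bar F_{I_s}(\mu^*;U_s);\ \mathcal B_{s,t}\bigr].\tag{17}$$

At the state $V_t$, Chebyshev's inequality gives, for each arm $\ell$,

$$\mathbb E_{V_t}\bigl[(\mu^*-\min_am_a)^+\bar F_\ell(\mu^*)\bigr]\le2G_t\,\mathbb E_{V_t}\bar F_\ell(\mu^*)\le2G_t\,p_\ell.$$

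So the pairs with $I_s\in L_t$ contribute at most $4\varepsilon$ to (17).

For the other pairs, fix $s$. Condition on the reference's history through the choice $I_s=\ell$. Condition also on $a^*=c\ne\ell$, on $\mu_c=v$, and on the whole table of arm $c$. Call the resulting law $\mathbb P'$. Under $\mathbb P'$, the arms other than $c$ are independent, with their posteriors at $U_s$ truncated to $(-\infty,v]$. We may assume $\bar F_\ell(v;U_s)>0$. For a state $y$ extending $U_s$, define

$$h(y)=\int_v^\infty f_\ell(u;U_s)\prod_{a\ne\ell,c}F_a(u;y)\,du,$$

which is positive $\mathbb P'$-almost surely.

*The process $1/h$ is a $\mathbb P'$-supermartingale along any exploration.* Reading arm $\ell$ or arm $c$ does not change $h$. Suppose that another arm $a$ is read at state $y$ and returns $X$. Write $h(y)=\mathbb E_y\gamma(\mu_a)$, where

$$\gamma(x)=\int_v^\infty\mathbb 1\{x\le u\}f_\ell(u;U_s)\prod_{a'\ne a,\ell,c}F_{a'}(u;y)\,du.$$

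The function $\gamma$ is nonincreasing, and it is constant on $(-\infty,v]$. The new value $h_X=\mathbb E_y[\gamma(\mu_a)\mid X]$ is therefore nonincreasing in $X$.

Let $\nu$ be the posterior of $\mu_a$ at $y$, reweighted by $\gamma$. If $\mu_a\sim\nu$, then $X$ has density $h_X/h(y)$ relative to its predictive law. In that case $1/h_X$ has mean at most $1/h(y)$. Under $\mathbb P'$, the law of $\mu_a$ is $\nu$ conditioned on $(-\infty,v]$, which is stochastically smaller. Thus $X$ and $1/h_X$ are also stochastically smaller, and the claim follows.

*The waiting time.* On $\mathcal B_{s,t}$, for all $u\ge v$, we have $F_c(u;V_t)\ge1/e$ and $F_S(u;V_t)\ge1/2$. The states $V_t$ and $U_s\vee V_t$ agree outside $S$, and $f_\ell(\cdot;V_t)=f_\ell(\cdot;U_s)$. If also $\ell\notin L_t$, then

$$q_t(\ell)\ge\tfrac12p_\ell(V_t)\ge\frac{h(U_s\vee V_t)}{4e}.$$

Identity (10) remains valid under $\mathbb P'$. Stopping the follower at the match, as in Step 2, we obtain

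$$\sum_t\mathbb P'(\mathcal B_{s,t},\ \ell\notin L_t)\le4e\,\mathbb E'\sum_t\frac{\mathbb 1\{(s,t)\text{ matched}\}}{h(U_s\vee V_t)}\le\frac{4e}{h(U_s)}.\tag{18}$$

*The cost of a waiting round.* In the rest of this step, all posterior quantities refer to $U_s$ unless stated otherwise. Let $W$ be the supremum of $(v-m_c(y))^+$ over all prefixes $y$ of the table of $c$ that extend its prefix in $U_s$. It is constant under $\mathbb P'$. On $\mathcal B_{s,t}$ it bounds $v-m_c(V_t)$, because $c\notin S$.

If $W>x>0$, the martingale $F_c(v-x;y)$ reaches $1/e$. The maximal inequality gives $\mathbb P_{U_s}(W>x)\le eF_c(v-x)$. By Assumption 2.2, $\mathbb P_{U_s}(W>x\mid\mu_c=u)$ is nonincreasing in $u$. Its value at $u=v$ is therefore at most $eF_c(v-x)/F_c(v)$. Integrating over $x$ yields

$$\mathbb E_{U_s}[W\mid\mu_c=v]\le e\,\omega_c(v).\tag{19}$$

*Averaging.* The reference chooses $\ell$ with probability $p_\ell$. By (18) and (19), round $s$ contributes to (17) at most

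$$8e^2\,\mathbb E\sum_c\int\omega_c(v)f_c(v)\sum_{\ell\ne c}\frac{F_{-c}(v)\,\bar F_\ell(v)\,p_\ell}{h(U_s)}\,dv,$$

where $h$ depends on $(\ell,c,v)$. The definition of $h$ gives

$$p_\ell\le h(U_s)+\mathbb P_{U_s}(a^*=\ell,\ \mu^*\le v),\qquad h(U_s)\ge F_{-c}(v)\bar F_\ell(v).$$

So the inner sum is at most the bracket in the definition of $\Xi$. This proves (16), and hence (9).

**Step 5 (The three comparisons).**

*Lower bound in (5).* Let the follower be $\pi$, so that $\varepsilon=0$. Let the reference be $\pi^b$, with each entry counted as read when it is played. The state $U_s$ extends the state at which its batch began. Lemma 2.3 therefore gives $\sum_s\mathbb E\rho(U_s)\le R_n(\pi^b)$. Apply (8).

*Upper bound in (5).* Use horizon $M$ and reference $\pi$. Let one round of the follower be an entire batch of $\pi^b$. Its first play is $A_t$, and the other $b-1$ plays are further entries. Then $\varepsilon=0$ and $R_n(\pi^b)=b\sum_{t\le M}\mathbb E\rho(V_t)$. Apply (9).

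*The bound (6).* Use horizon $n$ and reference $\pi$. Let the follower be $\pi^b$, with one play per round. Then $q_t=p(V_{\tau(t)})$, where $\tau(t)$ is the first round of the batch containing $t$. Since $\tau(t)>t-b$ and $\rho(V_1)\le2B$, Lemma 2.3 gives

$$R_n(\pi^b)=\sum_t\mathbb E\rho(V_{\tau(t)})\le2Bb+\sum_t\mathbb E\rho(V_t).$$

It remains to bound $\varepsilon$. The quantity $x\log(x/y)-x+y$ is nonnegative, and it is at least $x/6$ when $y<x/2$. Hence $\xi_t\le6\,\mathrm{KL}(p(V_t)\,\|\,q_t)$.

Given the history at the start of the batch, the mean of this divergence is the expected decrease in the entropy of $a^*$ up to round $t$. That is at most the expected decrease over the whole batch. These decreases telescope, and the entropy is at most $\log K$. Bounding the current batch by $b$, we obtain

$$\mathbb E\Bigl[\sum_{u\ge t}\xi_u\Bigm|\mathcal H_t\Bigr]\le\Theta:=b(1+6\log K).$$

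Expanding the square gives $\mathbb E(\sum_t\xi_t)^2\le2\Theta^2$. Doob's inequality gives $\mathbb E\max_tG_t^2\le4B^2$. By Cauchy–Schwarz, $\varepsilon\le3B\Theta$, and (9) yields (6). ∎

## 5 Analysis of examples

### 5.1 Proof of Theorem 3.2

The problem has a large *crowd* of poor arms and two good arms, a *scout* and an *incumbent*. Learning the scout accurately makes it unnecessary to explore the crowd. Online TS slows its study of the scout once the incumbent looks better. A long first batch carries that study much further.

Let $k$ be a large multiple of 4, and set

$$J=k^{10},\quad K=J+2,\quad b=Jk^3,\quad n=Jk^4,\quad w=k^{-7},\quad\alpha=k^{-3},\quad\eta=k^{-2}.$$

Note that $\alpha w=1/J$. Each reward is the mean plus centred uniform noise.

| Arms | Support of the uniform prior | Half-width of the noise |
|---|---|---|
| $J$ crowd arms | $[-1,0]$ | $1/(8J)$ |
| Scout | $[-\alpha w,(1-\alpha)w]$ | $Jw$ |
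| Incumbent | $[-\alpha w,(1-\alpha)w]$ | $n^2w$ |

Both assumptions hold. An observation with half-width $H$ confines the mean $\mu$ to $[\mu-Y,\ \mu+2H-Y]$, where $Y$ is uniform on $[0,2H]$. Call $Y$ its *lower margin* and $2H-Y$ its *upper margin*. All posteriors are uniform on intervals. The incumbent's posterior changes within $n$ observations with probability at most $1/(2n)$.

We realise a Thompson draw by sampling every posterior and playing the arm with the largest sample.

**Batch policy.** Every play costs at most 2, so a change in the incumbent's posterior contributes at most 1 to the regret. We count only the plays made before such a change.

A play of the scout or incumbent costs at most $2w$. So does a play of a previously observed crowd arm, since its sample must exceed $-1/J$ and lies within $1/(4J)$ of its mean. These plays cost at most $2wn=2Jk^{-3}$ in total.

A crowd arm can be played only if the scout and the incumbent both have negative samples. So the first batch contains at most $b\alpha^2=Jk^{-3}$ crowd plays in expectation. Each of its rounds plays the scout with probability at least $1/3$. The probability that the scout's posterior still allows negative values after this batch is at most

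$$\alpha+\frac1w\int_0^\infty e^{-by/(6Jw)}dy=7k^{-3}.$$

Only on this event are there later crowd plays. In any batch, a given unobserved crowd arm has selection probability $p\le\alpha/J=1/b$. Its expected number of plays, $bp$, is then at most twice its probability of being played. Summing over batches, each crowd arm receives at most two plays in expectation while unobserved. Altogether,

$$R_n(\pi^b)\le1+(2+2+28)Jk^{-3}\le33k^7.$$

**Online policy.** Consider the following event on the means and tables.

1. The incumbent's first $n$ entries leave its posterior unchanged.
2. All crowd means are below $-1/J$.
3. The scout's mean lies in $[0,\eta w]$.
4. None of the scout's first $8\eta n$ entries has lower margin below $2\eta w$, and one of its first $\eta n/16$ entries has upper margin below $\eta w$.

The four conditions are independent. The first three have probabilities at least $1/2$, $1/4$ and $\eta$. The probability of the fourth tends to $e^{-8}(1-e^{-1/32})$. So the event has probability at least $c\eta$. Fix means and tables in it.

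While the scout has been played at most $8\eta n$ times, its posterior is uniform on $[-\alpha w,uw]$ for some $u\ge0$. Its sample exceeds the incumbent's with probability $(u+\alpha)/2$. It is therefore played with probability at least $\eta/2$ when $u>2\eta$, and at most $2\eta$ when $u\le2\eta$.

Call a round *favourable* if $u\le2\eta$ and the scout has been played at most $8\eta n$ times. At most $\eta n/16$ scout plays are needed to reach a favourable round, which takes at most $n/8$ rounds in expectation. Favourable rounds contain at most $2\eta n$ scout plays in expectation. By Markov's inequality, the last $n/2$ rounds are all favourable with probability at least $1-\frac14-\frac27>0.46$.

Consider a favourable round in which at least $J/2$ crowd arms are unplayed. Observed crowd arms have samples below $-1/(2J)$. A new crowd arm is played if the scout and incumbent also sample below $-1/(2J)$, and some unplayed crowd arm samples above it. This has probability at least

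$$\frac\alpha2\cdot\frac{\alpha}{6\eta}\cdot(1-e^{-1/4})\ge\frac{\alpha^2}{60\eta}.$$

A binomial variable with $n/2$ trials and success probability $\alpha^2/(60\eta)$ has mean $J/120$. By comparison with it, at least $J/200$ crowd arms are played with conditional probability at least $0.4$, once $k$ is large.

Now remove the conditioning. Given the history, the first play of a crowd arm has expected regret at least $1/2-1/J\ge1/4$. Hence $R_n(\pi)\ge c'\eta J=c'k^8$ for a universal $c'>0$. ∎

### 5.2 The upper bound needs regularity

Take two arms, the first of which always pays 0. The second has one of four types, with $\beta=1/(8M^2)$.

| Prior probability | Mean | Ordinary rewards |
|---|---|---|
| $1/2$ | $\epsilon$ | always 2 |
| $1/2-2\beta$ | $-\epsilon$ | one fair bit, repeated forever |
| $\beta$ | $\epsilon$ | independent fair bits |
| $\beta$ | $-1$ | independent fair bits |

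To obtain these means, replace each reward with probability $\zeta$ by a suitable value of large magnitude. Let $\zeta\to0$ and then $\epsilon\to0$. In the limit, the regret is the expected number of plays of the last type.

After one bit is seen, TS plays the second arm with probability $2\beta$. Thus $R_M(\pi)\le\beta(1+2\beta M^2)\le2\beta$. With $b=2$, the last type produces two different bits in the first batch with probability $1/8$. TS then plays it with probability $1/2$ forever, so $R_{2M}(\pi^2)\ge\beta M/8$. Without our assumptions, the right side of (1) can therefore fail by a factor of order $M$, even for $K=b=2$.

### 5.3 Randomised and deterministic policies

Take Bernoulli arms with uniform priors, a large even $K$, $b\ge K^4$ and $n=bK^2$. Russo and Van Roy (2016) show that $R_n(\pi)\le\sqrt{Kn\log K/2}$, which is at most $b$ here. So (6) gives $R_n(\pi^b)=O(b\log K)$.

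A deterministic rule that is frozen during a batch plays one arm throughout it. By exchangeability, we may assume that it tries new arms in the order $1,2,\dots,K$. With probability $\frac12(1-1/K)^K\ge\frac18$, the best arm has index above $K/2$ and leads by at least $1/K$. With probability tending to 1, the gaps of the first $K/2$ arms sum to at least $K/8$.

When both events hold, the rule pays at least $bK/8$ if it reaches the best arm, and at least $n/K=bK$ if it does not. Every such rule therefore has regret $\Omega(bK)$.

## 6 Discussion and further directions

For independent log-concave models, the online regret of TS controls its regret at every batch size. The loss is at most a logarithmic factor in $K$, together with logarithmically many batches. Online TS is not a uniform lower benchmark, however, since stale decisions can buy information that fresh ones would forgo.

Our results concern Bayesian regret under a correct prior. They do not establish (1) in each fixed environment. We also do not know whether the factor $\log\kappa$ in the upper bounds is necessary. The largest possible gain from batching lies between $K^{1/10}$ and $K$, and its exponent remains open. For Gaussian arms, it is open whether this gain is bounded by a constant.
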